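\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{A Lossless-or-NP-Hard Dichotomy for Frequency-Wise Decentralized Stability Criteria on Passive Reciprocal Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized stability criteria give each class of converters a set of allowed admittances and leave one test to the network operator, usually a block-diagonal quadratic constraint. This paper determines for which sets that test is lossless, and whether an efficient exact test can exist when it is not. The setting is one frequency and the family of all balanced, reciprocal, strictly passive networks, with bus angles in a given open interval. The sets need only contain zero, have interior points, and be bounded behind a reference impedance. We prove a dichotomy. In the first case, one fixed multiplier per class certifies exactly those networks, of any size, that can be reached from the reference without allowing an undamped oscillation. In the second case, every block-diagonal multiplier fails on some such network, and deciding whether compliant converters can oscillate is NP-hard, even with a margin independent of the network size. The first case holds exactly when certain driving-point admittance loci have discs as their convex hulls. Hence, unless $\mathrm{P}=\mathrm{NP}$, all requirements that can be verified exactly in polynomial time in this setting are verified exactly by a partitioned quadratic constraint. Under mild conditions, the hard cases include combined gain and phase bounds on one converter, gain bounds in the power--polar frame, and gain bounds with mismatched sequence weights.
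\end{abstract}

\section{Introduction}

A grid with many converters cannot be studied anew for every controller that a manufacturer may install. Decentralized stability criteria address this by splitting the work. The operator publishes a set of allowed admittances for each class of converters, and each manufacturer checks that its device lies in that set. The operator must then verify that no choice of compliant devices destabilizes the network. We call the published sets a \emph{grid code}.

Many codes have been proposed. They use passivity and its indices, gain and phase bounds \cite{huang24}, changes of frame \cite{ca25}, Davis--Wielandt shells and scaled relative graphs \cite{huang26,baron26}. Most of the associated network tests are quadratic constraints \cite{liu26}, whose multipliers can be optimized by semidefinite programming \cite{gorbunov26}. Cifelli and Anta \cite{ca26} showed that a partitioned multiplier can impose a gain bound on grid-following converters and, at the same frequency, a phase bound on grid-forming converters. They also observed that further classes and other types of requirement fit into the same construction.

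This leaves open how far the construction can go. An operator would like sets that follow the behavior of real converters closely, together with a network test that rejects only networks that are at risk. For which sets is a partitioned quadratic constraint such a test? When it is not, could an efficient test of another kind do better?

Earlier answers concern particular sets. Youla \cite{youla59} showed that a reciprocal multiport is stable under all uncoupled passive terminations essentially when it is passive. The analogous fact for gain bounds is that the structured singular value of a symmetric matrix equals its norm \cite{yk95}. Thus one disc per port admits an exact test. Without reciprocity, scalings are lossless only for a few blocks \cite{pd93}, and robust nonsingularity is NP-hard for intervals \cite{pr93} and for discs \cite{to98}. For a single uncertain block, sectored discs and graphical regions are studied in \cite{liang24,zhang26}. Converse multiplier theorems are given in \cite{ringh22}, where block-diagonal uncertainty is left for future work.

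This paper answers both questions for arbitrary sets, at a fixed frequency, over the family of balanced, reciprocal, strictly passive networks. The sets must satisfy Assumption~\ref{as:code}, but need not be convex, smooth or described by quadratic constraints. There are three contributions. First, we show that the partitioned test is lossless if and only if certain driving-point loci are round. In that case a single multiplier per class serves all networks, and it does not couple the positive and negative sequences. Second, we show that for every other code verification is NP-hard, even with a fixed margin. Finally, we locate several codes of current interest on the two sides of this dichotomy.

The form of the result, in which either a convex relaxation is exact or the maximum cut problem can be encoded, is modeled on the theorem of Thapper and \v{Z}ivn\'y for finite-valued constraint problems \cite{tz16}. Their theorem is not used here.

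\section{Quadratic Stability Conditions}

We write $A^T$ for the transpose, $A^*$ for the conjugate transpose and $\|A\|$ for the largest singular value. Symmetric means $A=A^T$, and $\re A$ is the entrywise real part.

\subsection{Partitioned Quadratic Constraints}

Consider the loop $\xi=Mu$, $u=\Delta\xi$ at one frequency, where $\Delta$ is block diagonal with blocks $\Delta_i$ taken from given sets. The loop sustains an undamped oscillation at this frequency exactly when $I-M\Delta$ is singular. Decentralized criteria prove stability by excluding this event, frequency by frequency, along a homotopy from a stable system.

A \emph{certificate} for $M$ is a list of Hermitian forms
$q_i(\xi_i,u_i)=\left[\begin{smallmatrix}\xi_i\\u_i\end{smallmatrix}\right]^*\Pi_i\left[\begin{smallmatrix}\xi_i\\u_i\end{smallmatrix}\right]$ such that
\begin{subequations}
\begin{align}
q_i(\xi_i,\Delta_i\xi_i)&\le0\quad\text{for all }i,\text{ all }\xi_i\text{ and all allowed }\Delta_i,\label{eq:dev}\\
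\textstyle\sum_i q_i\big((Mu)_i,u_i\big)&>0\quad\text{for all }u\ne0.\label{eq:net}
\end{align}
\end{subequations}
A nonzero solution of the loop equations would contradict these inequalities. The multipliers $\Pi_i$ are unrestricted, so they absorb every invertible bus-wise weighting, loop shift or change of frame. The multiplier of \cite{ca26} has this structure, with blocks of gain type on one subset of buses and of phase type on the other.

\subsection{Classical Tools}

We use the following three results.
\begin{itemize}
\item \emph{Takagi's factorization} \cite{hj13}. A symmetric matrix can be written as $S=V\Sigma V^T$, with $V$ unitary and $\Sigma$ diagonal and nonnegative. In particular $S$ is a sum of matrices $xx^T$, and $Sz=\|S\|\bar z$ for some $z\ne0$.
\item \emph{Danskin's formula} \cite{danskin66}. Let $f_t,f,g$ be continuous real functions on a compact set, with $f_t=f+tg+o(t)$ uniformly as $t\downarrow0$. Then $\max f_t=\max f+t\max_{\arg\max f}g+o(t)$.
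\item \emph{Hardness of maximum cut} \cite{bk99}. For a graph $G$ with $m$ vertices, edge set $E$ and adjacency matrix $A$, put
\[
\val(G)=\max_{s\in\{\pm1\}^m}\frac{-s^TAs}{m}=\frac{4\operatorname{maxcut}(G)-2|E|}{m}.
\]
There is $g_0>0$ such that, given $G$ of maximum degree three and a rational $\theta\in[0,3]$, it is NP-hard to distinguish $\val(G)\ge\theta+g_0$ from $\val(G)\le\theta-g_0$. By adding isolated vertices and reducing $g_0$, we may take $m$ to be a perfect square.
\end{itemize}

\section{Decentralized Grid Codes for Power Networks}

\subsection{Networks and Converters}

Fix a frequency $\omega>0$ different from the fundamental frequency $\omega_0$. We use sequence coordinates, in which a rotation of the $dq$ frame by $\delta$ is $U_\delta=\diag(e^{j\delta},e^{-j\delta})$. A balanced network with $n$ converter buses has impedance $Z=\diag(Z^+,Z^-)$, where $Z^\pm\in\C^{n\times n}$ is the per-phase impedance matrix at frequency $\omega\pm\omega_0$. Reciprocity and strict passivity mean
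\begin{equation}
Z^\pm=(Z^\pm)^T,\qquad \re Z^\pm\succ0.\label{eq:passive}
\end{equation}
We allow every such pair. Each is realized by resistors, inductors, capacitors and ideal transformers. Indeed, $Z^\pm$ is a sum of terms $z\,aa^T$ with $a$ real and $\re z>0$, and a series resonator can short each term at the other frequency.

A converter has an admittance $Y\in\C^{2\times2}$ in its local frame. Its off-diagonal entries couple the two sequences. At a bus with voltage angle $\delta$ it appears as $U_\delta YU_\delta^{-1}$. Angles range over a fixed interval $(-\bar\delta,\bar\delta)$, where $\bar\delta>0$ may be arbitrarily small. A \emph{grid code} is a finite list of sets $\mathcal S_1,\dots,\mathcal S_p\subset\C^{2\times2}$, one for each class.

\begin{assum}\label{as:code}
Each $\mathcal S_k$ contains $0$ and has nonempty interior. A diagonal reference impedance $Z_{0,k}$ with $\re Z_{0,k}\succ0$ is given, such that $\Delta=Y(I+Z_{0,k}Y)^{-1}$ is defined and bounded on $\mathcal S_k$.
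\end{assum}

Thus a converter may be disconnected, and a compliant converter operates with a margin when connected alone through its reference impedance. Unbounded sets such as phase sectors are allowed. Let $\K_k$ be the closure of the set of these matrices $\Delta$, and call all its elements \emph{compliant}. It is compact, contains $0$ and has nonempty interior. Collect the reference impedances of all buses in $Z_0$ and put $M=Z_0-Z$. For the whole system,
\[
I+ZY=(I-M\Delta)(I+Z_0Y).
\]

A \emph{grid} consists of $n$ buses with classes $k(i)$ and angles $\delta_i$, and a matrix $M=\diag(M^+,M^-)$ such that $Z_0-M$ satisfies \eqref{eq:passive}. Its \emph{passivity margin} is the least eigenvalue of $\re(Z_0-M)$. A \emph{fleet} is a choice of $\Delta_i\in U_{\delta_i}\K_{k(i)}U_{\delta_i}^{-1}$ at each bus. A grid is
\begin{itemize}
\item \emph{safe} if $I-M\Delta$ is nonsingular for every fleet;
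\item \emph{admissible} if a path of safe grids on the same buses joins it to the decoupled reference grid $M=0$.
\end{itemize}
Admissibility is the property that a homotopy from the reference grid requires. If the $\K_k$ are star-shaped about $0$, the path $\tau M$ shows that safe and admissible grids coincide.

\subsection{Driving-Point Loci}

A \emph{port} of sequence $\sigma\in\{+,-\}$ is a vector $x\in\C^{2n}$ supported on that sequence. For an admissible grid, let $T=\Delta(I-M\Delta)^{-1}$, which is the closed-loop admittance $Y(I+ZY)^{-1}$. Define the \emph{locus}
\[
\Lambda(M,x)=\{x^TTx:\ \Delta\text{ a fleet}\},\qquad h_M(x)=\max\re\Lambda(M,x),
\]
and let $F_M(x)$ be the set of fleets that attain the maximum. For a coordinate vector $x$, the locus is the set of admittances that a series voltage injection can see. A locus is \emph{round} if its convex hull is a disc or a point.

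Sequence $\sigma$ is \emph{active} if $M+xx^T$ is an unsafe grid for some admissible $M$ and some port $x$ of that sequence. Both sequences are active as soon as some class contains $yI$ with $\re y<0$, since one can set $Z^\sigma=-1/y$ on a single bus.

The following facts are used throughout. Admissibility is preserved by small perturbations and by direct sums. Every locus contains $0$, loci add under direct sums, and $\Lambda(M,\lambda x)=\lambda^2\Lambda(M,x)$. Since
\begin{equation}
I-(M+N)\Delta=(I-NT)(I-M\Delta),\label{eq:update}
\end{equation}
adding $N$ to $M$ replaces $T$ by $T(I-NT)^{-1}$. In particular,
\begin{equation}
\text{a grid }M+xx^T/w\text{ is safe}\iff w\notin\Lambda(M,x),\label{eq:rankone}
\end{equation}
and this change maps each value $f=x^TTx$ to $wf/(w-f)$. For symmetric $N=\diag(N^+,N^-)$, Danskin's formula gives
\begin{equation}
h_{M+tN}(x)=h_M(x)+t\max_{F_M(x)}\re\,(x^TTNTx)+o(t),\qquad t\downarrow0.\label{eq:danskin}
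\end{equation}

\section{Lossless Partitioned Stability Conditions}

We can now state the main result.

\begin{thm}[Grid Code Dichotomy]\label{thm:main}
For a grid code satisfying Assumption~\ref{as:code}, the following conditions are equivalent.
\begin{enumerate}
\item Every admissible grid has a certificate, whose multipliers may depend on the grid.
\item There are Hermitian forms $q_k^+,q_k^-$ on $\C^2$, depending only on the code and its reference impedances, such that
\begin{equation}
q_i(\xi_i,u_i)=q^+_{k(i)}(\xi_i^+,u_i^+)+q^-_{k(i)}(\xi_i^-,u_i^-)\label{eq:fixed}
\end{equation}
satisfies \eqref{eq:dev}, and a grid is admissible if and only if it satisfies \eqref{eq:net} with these forms.
\item Every locus of an active sequence is round.
\end{enumerate}
If these conditions fail, there is $\varepsilon>0$ for which it is NP-hard to distinguish unsafe grids from grids that are admissible even when each $\K_k$ is replaced by its closed $\varepsilon$-neighborhood. Here the code and $\varepsilon$ are fixed, and the input is a grid with rational $M$ and angles.
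\end{thm}

\begin{proof}
Condition 2 implies condition 1 directly. Condition 3 implies condition 2 by Proposition~\ref{prop:mult}. If condition 3 fails, then condition 1 fails by Proposition~\ref{prop:gap}, and the hardness statement is Proposition~\ref{prop:hard}.
\end{proof}

Suppose that $\mathrm P\ne\mathrm{NP}$ and that some polynomial-time algorithm, of any kind, recognizes the safe grids or the admissible grids of a code. Then condition 2 holds, and admissibility reduces to two $n\times n$ definiteness tests. Moreover, each class can be enlarged to all converters that satisfy \eqref{eq:dev} with the single form \eqref{eq:fixed}, and no admissible grid becomes unsafe. Any further detail in such a code therefore restricts manufacturers without protecting an admissible grid.

\begin{rem}
The theorem concerns one frequency, as does the network-side computation in \cite{ca26}. Its hardness statement is a worst-case result over all grids satisfying \eqref{eq:passive}, with a constant $\varepsilon$ that depends on the code. It does not exclude exact tests for narrower families, such as radial networks or lines with a common $R/X$ ratio.
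\end{rem}

\subsection{Characterization of Round Loci}

The central step is to show that roundness, when it holds on all admissible grids, constrains the worst-case converters strongly.

\begin{prop}[Rigidity]\label{prop:rigid}
Suppose that every locus of sequence $\sigma$ is round. Let $M$ be admissible, let $x$ be a port of sequence $\sigma$, and let $T$ come from a fleet in $F_M(x)$. Then:
\begin{enumerate}
\item[(a)] $h_M$ is a real quadratic form on the ports of sequence $\sigma$;
\item[(b)] $x^TTv=v^TTx$ for every port $v$ of sequence $\sigma$;
\item[(c)] $(x^TTv)(v^TTx)=0$ for every port $v$ of the other sequence.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

Part (b) says that a worst-case fleet responds reciprocally. Part (c) says that it returns no signal through the other sequence. Neither property was assumed of the converters.

\subsection{Characterization of Admissible Grids}

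Assume condition 3 and let $\sigma$ be active. The $(\sigma,\sigma)$ entries of the matrices in $\K_k$ form a locus of the one-bus reference grid. Their convex hull is therefore a disc, with center $c_k^\sigma$ and radius $r_k^\sigma$. Assumption~\ref{as:code} gives $r_k^\sigma>0$ and $|c_k^\sigma|\le r_k^\sigma$.

\begin{prop}[Exact network condition]\label{prop:adm}
Under condition 3, a grid is admissible if and only if, for each active sequence $\sigma$,
\begin{equation}
\sum_{i=1}^n\left(\frac{|u_i-c^\sigma_{k(i)}\xi_i|^2}{r^\sigma_{k(i)}}-r^\sigma_{k(i)}|\xi_i|^2\right)>0
\qquad\text{for all }u\in\C^n\setminus\{0\},\ \xi=M^\sigma u.\label{eq:disc}
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:adm}.
\end{proof}

Let $\Omega^\sigma$ be the set of matrices $M^\sigma$ allowed by \eqref{eq:passive} and, if $\sigma$ is active, by \eqref{eq:disc}. The proposition says that the admissible grids form the product $\Omega^+\times\Omega^-$. This yields the multipliers.

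\begin{prop}[Fixed multipliers]\label{prop:mult}
Condition 3 implies condition 2.
\end{prop}
\begin{proof}
See Appendix~\ref{app:mult}.
\end{proof}

\section{Grid Codes With a Non-Round Locus}

In this section condition 3 fails. We fix an active sequence with a locus that is not round, and take all ports in that sequence. The defect may be slight, and it may lie at admittances that no passive termination can match. We first build two grids that expose it.

\begin{prop}[Building blocks]\label{prop:blocks}
\begin{enumerate}
\item[(a)] There is $\mu>0$ such that, for every $R$, some admissible grid $M_0$ with passivity margin at least $\mu$ has a unit port $x_0$ whose locus $\Lambda_0$ contains a real number greater than $R$.
\item[(b)] There are a locus $\Lambda_1=\Lambda(M_1,x_1)$ and a point $z_1\in\C$ such that $\Lambda_1-z_1$ lies in the closed left half-plane and
\[
\{j,-j\}\subset(\Lambda_1-z_1)\cap j\mathbb R\subset j[-1,1].
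\]
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:blocks}.
\end{proof}

We call the grid in (a) a \emph{source}. The grid in (b) has two equally bad values $z_1\pm j$, and so it can store one bit. Let $G$ be a graph with $m$ vertices, maximum degree at most three and adjacency matrix $A$. Take $m$ copies of $M_1$, with ports $x^{(1)},\dots,x^{(m)}$, and set
\begin{equation}
M_G=M_1^{\oplus m}+t\sum_{i,l}A_{il}\,x^{(i)}x^{(l)T},\qquad
x_G=\frac1{\sqrt m}\sum_i b_ix^{(i)},\qquad b=(I-tz_1A)\mathbf 1.\label{eq:MG}
\end{equation}
Write $\Lambda_G=\Lambda(M_G,x_G)$ and $f_G=z_1-tz_1^2\,\mathbf 1^TA\mathbf 1/m$.

\begin{prop}[Encoding of cuts]\label{prop:cut}
For small $t\ge0$, the grid $M_G$ is admissible, its passivity margin is bounded away from zero, and $\|M_G\|$, $\|x_G\|$ and $\|T\|$ are bounded. Moreover,
\begin{equation}
\max\re\Lambda_G=\re f_G+t\val(G)+o(t).\label{eq:cut}
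\end{equation}
All these statements are uniform in $G$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

We close the loop through a source:
\begin{equation}
M(w)=(M_0\oplus M_G)+XX^T/w,\qquad X=x_0\oplus x_G.\label{eq:close}
\end{equation}
This is a grid whenever $|w|$ exceeds a constant independent of $G$ and $R$. The purpose of the source is to move the relevant values of $w$ into that range. By \eqref{eq:rankone}, $M(w)$ is then unsafe if $w\in\Lambda_0+\Lambda_G$. It is admissible if $\re w>\max\re(\Lambda_0+\Lambda_G)$, because that maximum is nonnegative and so $w/\tau$ avoids the locus for $0<\tau\le1$.

\begin{prop}[Failure of all multipliers]\label{prop:gap}
When $G$ is a triangle, $t$, $R$ and $w$ can be chosen so that $M(w)$ is admissible and has no certificate.
\end{prop}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\begin{prop}[Hardness]\label{prop:hard}
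There is $\varepsilon>0$ for which the decision problem in Theorem~\ref{thm:main} is NP-hard.
\end{prop}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Study Cases}

Call a code \emph{lossless} if it satisfies the conditions of Theorem~\ref{thm:main}, and \emph{hard} otherwise. A single non-round locus of an active sequence proves hardness. So does a single violation of the conclusions of Proposition~\ref{prop:rigid} in an active sequence, or of those of Proposition~\ref{prop:adm}. In the hard cases below, one or two buses suffice.

\subsection{One Bound per Class}\label{sec:one}

Let each class be given by a gain bound $\|Y\|\le\gamma$, or by $e^{j\theta}Y+e^{-j\theta}Y^*\succeq-\nu I$ with $|\theta|<\pi$ and $\nu\ge0$. These include the requirements of \cite{ca26} in the admittance frame. Take a reference $z_0I$ such that $-I/z_0$ violates the bound. Then $\K_k$ is a ball $\|\Delta-c_kI\|\le r_k$, and the forms in \eqref{eq:disc}, summed over both sequences, satisfy \eqref{eq:dev}. The first violation of \eqref{eq:disc} along a path from $0$ is unsafe, by the Takagi argument of Appendix~\ref{app:adm} with diagonal fleets. The code is therefore lossless. This case restates the classical results \cite{youla59,yk95}.

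\subsection{Two Bounds on One Converter}

Take two such bounds with a common scalar reference, and suppose that their boundary circles cross. Let one class be their intersection or their union. Examples are a phase sector narrower than $\pi$, the requirement ``gain and phase'', and the requirement ``gain or phase, as the manufacturer prefers''.

The diagonal entries of a matrix in the ball $\|\Delta-cI\|\le r$ lie in the corresponding disc, and scalar matrices attain every point of it. The one-bus locus is thus the intersection or the union of two crossing discs, which is not round. The code is hard as soon as some class contains $yI$ with $\re y<0$. In particular, it matters that the partition in \cite{ca26} is fixed before the network is tested.

\subsection{Gain Bounds in the Power--Polar Frame}

At unit voltage, a gain bound in the power--polar frame of \cite{ca25} reads $\|Y+Y_0\|\le\gamma$. In $dq$ coordinates, $Y_0$ is a reflection scaled by the magnitude $I_0$ of the operating current. In sequence coordinates it has zero diagonal and off-diagonal entries of modulus $I_0$. Suppose that $0<I_0<\gamma$. Then $0$ is an interior point, so both sequences are active.

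If $Y$ maximizes $\re Y^{++}$, then $Y+Y_0$ has a diagonal entry equal to its norm and is therefore diagonal. Hence $|Y^{+-}Y^{-+}|=I_0^2$. Now take the reference $z_0I$ with small $z_0>0$. By compactness, the maximizers of $\re\Delta^{++}$ still have $\Delta^{+-}\Delta^{-+}\ne0$. This violates Proposition~\ref{prop:rigid}(c). The code is hard, although it consists of a single quadratic constraint.

\subsection{Gain Bounds With Different Weights}

Consider two classes $\|YW_k\|\le1$, where $W_k=\diag(w_k^+,w_k^-)\succ0$. Such weights arise when the admittance is multiplied by a line impedance or a virtual impedance \cite{huang24,ca25}. Use the reference $z_0I$ with small $z_0>0$. Each class alone is lossless, with the exact test $\|Z^\pm\|<w_k^\pm$, as in Section~\ref{sec:one}.

Suppose that $w_1^+/w_1^->w_2^+/w_2^-$. Take one bus of each class, and let
\[
Z^\sigma=z_0I+j\eta\sqrt{w_1^\sigma w_2^\sigma}\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad 0<\eta<1.
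\]
If only one sequence is coupled in this way, then $|\det(I+ZY)|\ge1-\eta^2$ at $z_0=0$, also for all weaker couplings. That grid is admissible for small $z_0$. If both are coupled, let $Y_1^{+-}=a$ and $Y_2^{-+}=a'$ be the only nonzero entries, with $|a|\le1/w_1^-$ and $|a'|\le1/w_2^+$. The determinant is $1-aa'Z^+_{21}Z^-_{12}$. It can vanish once
\[
\eta^2\sqrt{w_1^+w_2^-/(w_1^-w_2^+)}\ge1,
\]
which holds for $\eta$ close to one. The admissible grids do not form a product, so the code is hard by Proposition~\ref{prop:adm}. Two lossless classes can thus form a hard code.

\section{Conclusion}

This paper classified frequency-wise grid codes, under Assumption~\ref{as:code}, on balanced, reciprocal, strictly passive networks. If the loci of the active sequences are round, one fixed multiplier per class describes the admissible grids exactly. Otherwise all bus-wise multipliers are conservative, and verification is NP-hard even with a fixed margin. Unless $\mathrm P=\mathrm{NP}$, partitioned quadratic constraints therefore cover every code in this setting that has an efficient exact test.

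Richer requirements remain useful, since real converters may not fit a lossless code. An operator who adopts a hard code must, however, accept a conservative test or use network structure beyond passivity and reciprocity. The corresponding classification for narrower families of networks is left open.

\appendices
\section{Proof of Propositions}

\subsection{Proof of Proposition \ref{prop:rigid}}\label{app:rigid}

By symmetry take $\sigma=+$. Write $h=h_M$ and $F=F_M$, identify the ports of sequence $+$ with $\C^n$, and let $\partial$ be the Wirtinger gradient $\partial/\partial x$. For a port $v$, put $\alpha=x^TTv$ and $\beta=v^TTx$.

We repeatedly join $M$ to a second admissible grid, whose quantities carry primes. The joined grid is the direct sum plus $t(vv'^T+v'v^T)$, where $v$ and $v'$ have the same sequence. It is admissible for small $t$. By \eqref{eq:danskin}, the right derivative at $t=0$ of its function $h$, at the port $x\oplus x'$, is
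\begin{equation}
g(x,x')=\max_{F(x)\times F'(x')}\re\,(\alpha\beta'+\alpha'\beta).\label{eq:g}
\end{equation}
A \emph{probe} is a one-bus reference grid with $v'=1$ in sequence $+$. Its $(+,+)$ entries $a$ have as convex hull a disc with center $c_0$ and radius $r_0>0$. At the port $x'=y\in\C$, every maximizer satisfies $\alpha'=\beta'=ay=c_0y+r_0\bar y$.

\emph{Step 1: the center is a complex quadratic form.}
Let $c(x)$ and $r(x)$ be the center and radius of the hull of $\Lambda(M,x)$. Then
\[
h=r+\re c,\qquad r(\lambda x)=|\lambda|^2r(x),\qquad c(\lambda x)=\lambda^2c(x).
\]
Both $r(x)$ and $c(x)$ are fixed linear combinations of $h(x)$, $h(jx)$ and $h(e^{j\pi/4}x)$. Like $h$, they are locally Lipschitz, and hence differentiable almost everywhere. Let both be differentiable at $x$, and so at $\lambda x$ for $|\lambda|=1$.

For a fleet in $F(x)$, the nonnegative function $z\mapsto h(z)-\re z^TTz$ vanishes at $x$. Therefore, for $v$ of sequence $+$,
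\begin{equation}
\alpha+\beta=2v^T\partial h(x).\label{eq:grad}
\end{equation}
Joining a probe gives
\begin{equation}
g(x,y)=2\re\big[(c_0y+r_0\bar y)\,v^T\partial h(x)\big].\label{eq:probe}
\end{equation}
For $|\lambda|=1$, homogeneity gives
\[
\partial h(\lambda x)=\lambda^{-1}\partial r(x)+\tfrac12\lambda\,\partial c(x)+\tfrac12\lambda^{-3}\partial\bar c(x).
\]
The Fourier coefficient of $\lambda^{-4}$ in $g(\lambda x,\lambda)$ is thus $\frac12r_0v^T\partial\bar c(x)$. The joined grids have round loci, so the difference quotients that define $g(\lambda x,\lambda)$ lie in the span of $1,\lambda^2,\lambda^{-2}$. So does their limit. As $v$ is arbitrary, $\partial\bar c=0$ almost everywhere.

A locally Lipschitz function that satisfies the Cauchy--Riemann equations almost everywhere is holomorphic, by Weyl's lemma. Homogeneity then gives $c(x)=x^TCx$ with $C$ symmetric.

\emph{Step 2: proof of (a).}
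Step 1 applies also to the joined grids. Write $g(\lambda x,\lambda y)$, for $|\lambda|=1$, as a constant plus $\re(\lambda^2\dot c(x,y))$. Then $\dot c$ is a pointwise limit of complex quadratic forms, and so is one itself. Inserting $\partial h=\partial r+Cx$ in \eqref{eq:probe} gives, for almost every $x$ and all $y$,
\[
\dot c(x,y)=2y\Big(c_0v^TCx+r_0\,\overline{v^T\partial r(x)}\Big).
\]
The coefficient of $y$ in a quadratic form is linear in $x$. Hence $\partial r(x)=P\bar x$ almost everywhere, for a constant matrix $P$. Homogeneity gives $r(x)=x^T\partial r(x)=x^TP\bar x$, which holds everywhere by continuity. This proves (a), and \eqref{eq:grad} now holds at every $x$.

\emph{Step 3: $\alpha\beta'+\alpha'\beta$ is constant on $F(x)\times F'(x')$.}
Here $v$ and $v'$ may both have either sequence. By (a) for the joined grids, $g$ is a real quadratic form. By \eqref{eq:g}, $g(sx,x')=sg(x,x')$ for $s>0$, and hence for all real $s$. Since $F(-x)=F(x)$, the case $s=-1$ says that the maximum in \eqref{eq:g} equals the minimum. Replacing $v$ by $jv$ treats the imaginary part. In particular, taking two copies of $M$ with the same fleet shows that $\alpha\beta$ is constant on $F(x)$.

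\emph{Step 4: proof of (b).}
Let $v$ have sequence $+$. By \eqref{eq:grad} and Step 3, the polynomial $\chi(y)=(y+\alpha)(y+\beta)$ is the same for all fleets in $F(x)$. Join a probe and use the port $x\oplus ty$. By \eqref{eq:update}, the driving-point value is
\[
x^TTx+\frac{t^2a\,(y+\alpha)(y+\beta)}{1-t^2a\,v^TTv}.
\]
By Danskin's formula, its largest real part is
\[
h(x)+t^2\big(r_0|\chi(y)|+\re(c_0\chi(y))\big)+o(t^2).
\]
By (a), for each small $t$ this is a polynomial of degree at most two in $\re y$ and $\im y$. Passing to the limit, so is $|\chi(y)|$. The modulus of a polynomial is not differentiable at a simple root. Hence $\alpha=\beta$.

\emph{Step 5: proof of (c).}
Let $v$ have sequence $-$, and join two copies of $M$ with $x'=x$ and $v'=v$. Increase all angles in the first copy by a small $\delta$. This conjugates $T$ by $\diag(e^{j\delta}I,e^{-j\delta}I)$. It preserves admissibility and $x^TTx$, and replaces $(\alpha,\beta)$ by $(\nu\alpha,\nu^{-1}\beta)$, where $\nu=e^{2j\delta}$.

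By Step 3, $\nu\alpha\beta'+\nu^{-1}\alpha'\beta$ is constant on $F(x)\times F(x)$, both for $\nu=1$ and for some $\nu$ with $\nu^2\ne1$. So $\alpha\beta'$ and $\alpha'\beta$ are separately constant. Taking equal fleets shows that both equal the constant $\kappa=\alpha\beta$.

Keep $\nu^2\ne1$, and put $X_1=x\oplus0$ and $X_2=0\oplus x$. The closed-loop admittance $T_t$ of the joined grid satisfies, uniformly over fleets,
\[
X_1^TT_tX_2=t\nu\,\alpha\beta'+O(t^2),\qquad X_2^TT_tX_1=t\nu^{-1}\alpha'\beta+O(t^2).
\]
Apply (b) to the joined grid, with $X_1+X_2$ in place of $x$ and $X_1$ in place of $v$. It shows that these two numbers agree at every maximizing fleet. As $t\downarrow0$, a subsequence of maximizing fleets converges to a point of $F(x)\times F(x)$. Thus $\nu\kappa=\nu^{-1}\kappa$, and $\kappa=0$.

\subsection{Proof of Proposition \ref{prop:adm}}\label{app:adm}

The sets $\Omega^\pm$ are open and contain $0$. They are convex, because $|c_k^\sigma|\le r_k^\sigma$ makes \eqref{eq:disc} concave in $\xi$. We write grids as pairs $(M^+,M^-)$.

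\emph{Sufficiency.}
Let $\mathcal V\ni0$ be a convex set such that all grids in $\{0\}\times\mathcal V$ are admissible. We claim that all grids in $\Omega^+\times\mathcal V$ are admissible. This suffices: apply the claim first with the sequences exchanged and $\mathcal V=\{0\}$, and then with $\mathcal V=\Omega^-$.

Every point of $\Omega^+$ is reached from $0$, within $\Omega^+$, by finitely many steps of the form $xx^T$. To see this, subdivide the segment finely and apply Takagi's factorization to each increment. Assume inductively that all grids in $\{M^+\}\times\mathcal V$ are admissible, and consider a step to $M^++xx^T$. If $+$ is not active, every grid along the step is safe by definition.

Let $+$ be active. Each grid $(M^++\tau xx^T,0)$, $0\le\tau\le1$, is safe. Indeed, a solution of its loop equations has $\xi^-=0$ and $u_i^+=a_i\xi_i^+$, with $a_i$ in the disc of class $k(i)$. Every term of \eqref{eq:disc} is then nonpositive, so $u^+=0$ and $\xi=0$. By \eqref{eq:rankone}, the locus at $x$ of $(M^+,0)$ misses the ray $[1,\infty)$. This locus contains the boundary circle of its convex hull, so the hull misses the ray as well.

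Now let $M^-\in\mathcal V$, and move along the admissible segment $(M^+,sM^-)$, $0\le s\le1$. The matrix $M^-$ is a sum of terms $vv^T$. By \eqref{eq:danskin} and Proposition~\ref{prop:rigid}(c), the value of $h$ at each port of sequence $+$ has right derivative zero in $s$. Being continuous, it is constant. Hence the locus at $x$ of $(M^+,M^-)$ has the same convex hull and misses $[1,\infty)$. By \eqref{eq:rankone} the whole step is safe, which proves the claim.

\emph{Necessity.}
Suppose that a path of safe grids from $0$ leaves $\Omega^+\times\Omega^-$, and let $M$ be its first point outside. Since $M$ satisfies \eqref{eq:passive}, the form \eqref{eq:disc} is positive semidefinite and singular for an active sequence, say $+$.

Let $C$ and $D$ be the diagonal matrices of the centers and radii. If $(I-CM^+)u=0$, semidefiniteness gives $M^+u=0$, and so $u=0$. We may therefore define the symmetric matrix
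\[
S=D^{1/2}M^+(I-CM^+)^{-1}D^{1/2}.
\]
In the variable $z=D^{-1/2}(I-CM^+)u$, the form equals $\|z\|^2-\|Sz\|^2$. Thus $\|S\|=1$, and $Sz=\bar z$ for some $z\ne0$. Choose a diagonal unitary $E$ with $E\bar z=z$. The corresponding $u$ satisfies $u=(C+DE)M^+u$. This is the classical argument behind \cite{youla59,yk95}.

The diagonal entries of $C+DE$ lie on the boundary circles, so some fleet has $\Delta^{++}=C+DE$. This fleet belongs to $F_0(x)$, where $x_i^2=\bar E_{ii}$. Proposition~\ref{prop:rigid}(c), applied to the reference grid, gives $(x^T\Delta^{+-}v)(v^T\Delta^{-+}x)=0$ for all $v$. One of these two linear forms in $v$ must vanish identically. The blocks of $\Delta$ are diagonal and all $x_i\ne0$, so $\Delta^{+-}=0$ or $\Delta^{-+}=0$. Then $I-M\Delta$ is block triangular, with the singular diagonal block $I-M^+\Delta^{++}$. This contradicts the safety of $M$.

\subsection{Proof of Proposition \ref{prop:mult}}\label{app:mult}

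We separate two cones that are convex because copies can be added, in the spirit of the lossless S-procedure of \cite{mt93}. The forms \eqref{eq:fixed} are invariant under rotations, and $\Omega^\pm$ do not depend on the angles. We may therefore set all angles to zero.

To a signal $(\xi,u)$ on any number of buses, associate the Gram matrices
\[
\Gamma_k^\sigma=\sum_{i:\,k(i)=k}\begin{bmatrix}\xi_i^\sigma\\u_i^\sigma\end{bmatrix}\begin{bmatrix}\xi_i^\sigma\\u_i^\sigma\end{bmatrix}^*,\qquad k=1,\dots,p,\quad\sigma=\pm.
\]
Let $\mathcal A$ be the set of tuples $(\Gamma_k^\sigma)$ of signals with $u=\Delta\xi$ for some fleet. Let $\mathcal N$ be the set of tuples of nonzero signals with $\xi=Mu$ for some admissible grid. Both sets are closed under positive scaling and, by direct sums, under addition.

\emph{The cones are disjoint.}
Suppose that a fleet signal $(\xi,u)$ and a nonzero grid signal $(\tilde\xi,\tilde u)$ have the same tuple. After appending reference buses with zero signals and reordering, they live on the same buses. Equality of Gram matrices gives unitary matrices $V^\sigma$, block diagonal by class, with $V^\sigma\tilde\xi^\sigma=\xi^\sigma$ and $V^\sigma\tilde u^\sigma=u^\sigma$. The real orthogonal matrix
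\[
O^\sigma=\begin{bmatrix}\re V^\sigma&\im V^\sigma\\-\im V^\sigma&\re V^\sigma\end{bmatrix}
\]
maps $(z,jz)$ to $(V^\sigma z,jV^\sigma z)$ and mixes only buses of the same class. Conjugation by it preserves \eqref{eq:passive} and \eqref{eq:disc}. By Proposition~\ref{prop:adm}, the grid with blocks $O^\sigma(M^\sigma\oplus M^\sigma)(O^\sigma)^T$ is admissible. But it maps $(u,ju)$ to $(\xi,j\xi)$, and the fleet $\Delta\oplus\Delta$ maps $(\xi,j\xi)$ back to $(u,ju)$. This contradicts safety.

\emph{Separation.}
Some nonzero real linear functional is therefore nonpositive on $\mathcal A$ and nonnegative on $\mathcal N$. It defines forms $q_k^\sigma$, not all zero, that satisfy \eqref{eq:dev}. Also, $Q^\sigma=\sum_iq^\sigma_{k(i)}$ is nonnegative on
\[
\mathcal G^\sigma=\{(M^\sigma u,u):\ M^\sigma\in\Omega^\sigma,\ u\ne0\}.
\]
This set is open, because for $u\ne0$ the map $N\mapsto Nu$ from symmetric matrices to $\C^n$ is onto.

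Suppose that $Q^+$ vanishes at a point of $\mathcal G^+$. By appending buses, we may assume that every class occurs. A Hermitian form with a local minimum is positive semidefinite, so $q_k^+\ge0$ for all $k$. Choose $\Delta\in\K_k$ with both off-diagonal entries nonzero. As $\xi$ varies, $(\xi^-,(\Delta\xi)^-)$ covers $\C^2$, so \eqref{eq:dev} gives $q_k^-\le0$. Since $Q^-\ge0$ on an open set, all $q_k^-$ vanish. Now \eqref{eq:dev} gives $q_k^+\le0$ in the same way, so all forms vanish, a contradiction. The same argument applies to $Q^-$. Thus every admissible grid satisfies \eqref{eq:net}.

Conversely, let a grid $M$ satisfy \eqref{eq:net}. Since $0\in\K_k$, we have $q_i(\xi_i,0)\le0$, so the left side of \eqref{eq:net} is concave in $M$. The inequality holds for the reference grid, and therefore for $\tau M$ with $0\le\tau\le1$. All these grids are safe, so $M$ is admissible.

\subsection{Proof of Proposition \ref{prop:blocks}}\label{app:blocks}

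(a) Let $M$ be admissible and $M+xx^T$ an unsafe grid. Let $\tau_0\in(0,1]$ be the least $\tau$ for which $M+\tau xx^T$ is unsafe. By \eqref{eq:rankone}, $1/\tau_0\in\Lambda(M,x)$. For $0\le\tau<\tau_0$, the grid $M+\tau xx^T$ is admissible and its locus at $x$ contains $1/(\tau_0-\tau)$. The passivity margin is bounded away from zero on the segment. Normalize $x$ and let $\tau\uparrow\tau_0$.

(b) The support function of a locus $\Lambda$ is $\psi(\phi)=\max\re(e^{j\phi}\Lambda)$. Support functions add under sums of sets. A locus is round exactly when all Fourier coefficients of $\psi$ of order at least two vanish.

Let $\Lambda$ have a nonzero coefficient of order $\ell\ge2$, and take a source with parameter $R>0$. For at least one $\eta\in\{1,\frac12\}$, the locus $\Lambda'=\Lambda_0+\eta\Lambda$ has a nonzero coefficient of order $\ell$. It contains $0$ and a real number greater than $R$. Its support function is thus at least $\max(0,R\cos\phi)$, whose mean is $R/\pi$. A direct sum of $\ell$ copies with scaled ports gives the locus
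\[
\Lambda''=\frac1\ell\sum_{i=1}^{\ell}e^{2\pi ji/\ell}\Lambda'=\Lambda(M'',x'').
\]
Its coefficients of orders $0$ and $\ell$ are those of $\Lambda'$. Hence it is not round, and $\rho=\max|\Lambda''|\ge R/\pi$.

The set $\Lambda''$ is invariant under rotation by $2\pi/\ell$, so it meets the circle $|z|=\rho$ in at least two points. Since it is not round, it misses some point $w$ of that circle. Independently of $R$, the passivity margin of $M''$ is bounded away from zero and $\|x''\|$ is bounded. For large $R$, therefore, $M_1=M''+x''x''^T/w$ is a grid. It is admissible because $w/\tau\notin\Lambda''$ for $0<\tau\le1$.

Its locus at $x''$ is the image of $\Lambda''$ under $f\mapsto wf/(w-f)$, which maps the disc $|f|\le\rho$ to a half-plane. This compact locus lies in the half-plane and has at least two points on the boundary line. Multiply the port by a complex number so that the half-plane is bounded on the right by a vertical line, and the two outermost contact points are at distance two. Let $z_1$ be their midpoint.

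\subsection{Proof of Proposition \ref{prop:cut}}\label{app:cut}

The coupling term in \eqref{eq:MG} has norm at most $3t\|x_1\|^2$. The statements on admissibility and boundedness follow from \eqref{eq:update}.

Let copy $i$ have the value $z_1+\zeta_i\in\Lambda_1$, and put $H=\diag(z_1+\zeta_i)$. By \eqref{eq:update}, the value at the port $x_G$ is
\begin{equation}
f(\zeta)=\frac1m\,b^TH(I-tAH)^{-1}b
=f_G+\frac1m\sum_i\zeta_i+\frac tm\,\zeta^TA\zeta+O(t^2).\label{eq:f}
\end{equation}
The choice of $b$ cancels the terms of order $t$ that are linear in $\zeta$. Since $\|A\|\le3$, the expansion is uniform in $G$, and in $\zeta$ with bounded entries. Taking $\zeta=js$ for an optimal sign vector $s$ gives the lower bound in \eqref{eq:cut}.

For the upper bound, fix $\eta>0$. By compactness there is $L$ such that every $\zeta_i\in\Lambda_1-z_1$ satisfies $|\zeta_i-js_i|\le\eta+L|\re\zeta_i|$ for some $s_i\in[-1,1]$. The function $s^TAs$ is affine in each coordinate, so $-s^TAs/m\le\val(G)$ on the whole cube. Also, $|\zeta^TA\zeta+s^TAs|\le K\sum_i|\zeta_i-js_i|$, where $K$ depends only on $\Lambda_1$. Since $\re\zeta_i\le0$,
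\[
\re(f-f_G)\le t\val(G)+tK\eta-\frac{1-tKL}{m}\sum_i|\re\zeta_i|+O(t^2).
\]
For $t\le1/(KL)$ the sum can be dropped. As $\eta$ is arbitrary, \eqref{eq:cut} follows.

\subsection{Proof of Proposition \ref{prop:gap}}\label{app:gap}

For a triangle, $\val(G)=2/3$ and every $b_i$ equals $b_*=1-2tz_1$. Put
\[
z_*=z_1+\frac{t}{1+tz_1},\qquad f_*=\frac{b_*^2z_*}{1-2tz_*}.
\]
Then $f_*$ is the value of \eqref{eq:f} at $\zeta_i=z_*-z_1$, so $f_*=f_G+t+O(t^2)$. By \eqref{eq:cut}, we can fix a small $t>0$ with $\re f_*>\max\re\Lambda_G$. Let $f_0\in\Lambda_0$ have the largest real part, and put $w=f_0+f_*$. For large $R$, the grid $M(w)$ is admissible.

Let $p_\pm=z_1\pm j$. Choose fleets on $M_1$ that attain these values, and let $\mathbf s_\pm=(\xi_\pm,u_\pm)$ be their signals under the excitation $\xi=M_1u+x_1$. Every linear combination of these signals satisfies $\xi=M_1u+ex_1$ for some input $e$, and has an output $o=x_1^Tu$. Put $a_\pm=1+tp_\mp$. Direct substitution gives
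\begin{align*}
\mathbf s&=a_+\mathbf s_++a_-\mathbf s_-:&&e=2(1+tz_1),\quad o=z_*e,\\
\mathbf d&=a_+\mathbf s_+-a_-\mathbf s_-:&&o=2j,\quad e=-to.
\end{align*}
For a signal assembled from such combinations, the equation $\xi=M(w)u$ requires the source to have input $X^Tu/w$, and copy $i$ to have input
\[
e_i=t\sum_{l\ne i}o_l+\frac{b_*}{\sqrt3}\,\frac{X^Tu}{w}.
\]
We give two solutions with $u\ne0$.

In the first, the source carries the unit-input signal $\mathbf s_0$ of a fleet attaining $f_0$. Each copy carries $\lambda\mathbf s$, where $\lambda\ne0$ makes its input equal to $b_*/(\sqrt3(1-2tz_*))$. Then $X^Tu=f_0+f_*=w$, and the equations hold.

In the second, the source carries zero, and the three copies carry $\lambda\mathbf d$ multiplied by the three cube roots of unity. Then $X^Tu=0$ and $\sum_{l\ne i}o_l=-o_i$, so the equations hold again.

Suppose that a certificate exists. Let $Q_0$ be the sum of its forms over the source, and $Q_i$ the sum over copy $i$. Add \eqref{eq:net} for the two solutions. By the parallelogram identity,
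\[
0<Q_0(\mathbf s_0)+2|\lambda|^2\sum_{i=1}^3\Big(|a_+|^2Q_i(\mathbf s_+)+|a_-|^2Q_i(\mathbf s_-)\Big).
\]
The signals $\mathbf s_0$ and $\mathbf s_\pm$ come from fleets, so every term is nonpositive by \eqref{eq:dev}. This is a contradiction.

\subsection{Proof of Proposition \ref{prop:hard}}\label{app:hard}

Let $(G,\theta)$ be an instance of the gap problem for maximum cut, with $m$ a perfect square. Call it \emph{high} if $\val(G)\ge\theta+g_0$ and \emph{low} if $\val(G)\le\theta-g_0$. All constants below are independent of the instance.

Fix a rational $t>0$ so small that the error in \eqref{eq:cut} is less than $tg_0/4$, and put $g=tg_0/2$. Replace $M_1$, its angles, $x_1$ and $z_1$ by nearby rational data. By the uniform bounds in Proposition~\ref{prop:cut}, this preserves admissibility and changes $\Lambda_G$ and $f_G$ arbitrarily little, uniformly in $G$. With the rational number $\theta'=\re f_G+t\theta$, we obtain
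\[
\max\re\Lambda_G\ge\theta'+g\quad\text{(high)},\qquad
\max\re\Lambda_G\le\theta'-g\quad\text{(low)}.
\]
Both $\theta'$ and $\Lambda_G$ are uniformly bounded.

Take a source with large $R$ and perturb it to rational data. Append one reference bus with a very small nonzero rational port, whose locus has interior points. The new source still has passivity margin bounded away from zero and a bounded port, independently of $R$. Put $h_0=\max\re\Lambda_0$. Because of the appended bus, $\Lambda_0$ contains a disc of some radius $\rho>0$ inside $\{\re z\ge h_0-g/2\}$. Fix a rational $h_1$ with $|h_1-h_0|\le g/2$, and a rational bound $B$ for all the sets $\Lambda_0+\Lambda_G$.

Let $\mathcal W$ be the set of points $w$, on a fixed rational square lattice of spacing less than $\rho$, that satisfy
\[
|w|\le B,\qquad \re w\ge h_1+\theta'.
\]
Increase $B$ so that $\mathcal W$ is never empty. Its size is bounded by a constant. Since $R$ is large, every $M(w)$ with $w\in\mathcal W$ is a grid. The reduction outputs $\bigoplus_{w\in\mathcal W}M(w)$, which is rational and computable in polynomial time.

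In the high case, $\Lambda_0+\Lambda_G$ contains a disc of radius $\rho$ on which $\re z\ge h_0+\theta'+g/2\ge h_1+\theta'$. This disc contains a point of $\mathcal W$, so the output is unsafe.

In the low case, every $f\in\Lambda_0+\Lambda_G$ satisfies $\re f\le h_1+\theta'-g/2$. This bound is nonnegative, because the locus contains $0$. Hence
\[
|1-\tau f/w|\ge g/(2B)\qquad\text{for all }w\in\mathcal W,\ 0\le\tau\le1.
\]
Join the reference grid to $M(w)$ in three stages. First follow fixed safe paths to $M_0$ and to each copy of $M_1$. Then switch on the coupling in \eqref{eq:MG}. Finally switch on the rank-one term in \eqref{eq:close}.

Along this path, $\|M\|$ and $\|T\|$ are bounded by constants. In the three stages this follows from compactness, from Proposition~\ref{prop:cut}, and from the last inequality together with \eqref{eq:update}. So $(I-M\Delta)^{-1}=I+MT$ is uniformly bounded. There is therefore a constant $\varepsilon>0$ such that $I-M(\Delta+E)$ is nonsingular along the path whenever $\|E\|\le\varepsilon$. Each $M(w)$, and hence their direct sum, is admissible for the $\varepsilon$-neighborhoods of the sets $\K_k$.

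\end{document}
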